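\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Learning Warm Starts When Solutions Are Not Unique: $2k$ Initializations Are Necessary and Sufficient to Track $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solver started near a solution finishes early, so it pays to learn initializations from earlier tasks. Competitive guarantees against $k$ drifting initializations are known when each task has one solution. Many tasks have a convex set of solutions, and the known reduction to a server problem then fails, because that problem has no competitive algorithm. We show that competitive learning is still possible, and we determine how many initializations it takes. In every $d$-dimensional normed space, a random list of $2k$ initializations is $8kd$-competitive, whatever the number and scale of the tasks. For $k\ge2$ and $d\ge4k$, lists of $2k-1$ initializations admit no finite ratio. For total solver work we obtain the ratio $O(k^2d)$, and a second bound that matches our $\Omega(kd)$ lower bound up to logarithms of $k$ and of the scale. We also show that polynomial ratios require randomization, and that no finite ratio exists without convexity. The main tool is a stability bound for a linearly perturbed non-convex minimizer, derived from the superadditivity of the Monge--Amp\`ere measure.
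\end{abstract}

\section{Introduction}

When related optimization tasks arrive one after another, experience can be passed on through the solver's initialization. For many solvers, the running time is bounded by a multiple of the distance from the initialization to the \emph{nearest} solution. Examples include algorithms for matching \cite{dinitz} and maximum flow \cite{davies}, and accelerated gradient descent run to a fixed accuracy on a smooth convex loss.

A single fixed initialization is of little use if the tasks come from several groups that change over time. Blum and Srinivas \cite{bs} therefore compare the learner with $k$ moving initializations. This benchmark serves each task from the best of the $k$ and pays for their movement. They prove competitive ratios polynomial in $k$, in a model where each task has one true solution.

Solutions, however, are often not unique. Optimal flows form a polytope, and the minimizers of an overparameterized least-squares loss form an affine subspace. Treating the returned solution as the only one can be very costly. Suppose the solution sets are lines through a common point of the plane, each rotated by a small angle $\varphi$ from the last. The common point solves every task. Projecting each solution onto the next line produces a spiral that is longer than the direct route to that point by a factor of order $1/\varphi$.

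The reduction to the $k$-server problem in \cite{bs} does not help either. With convex solution sets it leads to chasing convex sets with $k$ servers, which has no finite competitive ratio once $k\ge2$ and $d\ge2$ \cite{brs}. This leaves a basic question: {\em ``Can a learner keep up with $k$ drifting initializations when every task has a convex set of solutions, and how many initializations must it hold?''}

We answer this question as follows.
\begin{itemize}
\item We give a randomized learner that holds $2k$ initializations and has at most $8kd$ times the loss of any $k$ drifting ones, in any norm on $\R^d$ (Theorem 1). The result covers all nonnegative convex $1$-Lipschitz losses. To our knowledge, no ratio independent of the horizon and the scale was known for this class with $k\ge2$.
\item We show that $2k$ is the exact threshold. For $k\ge2$ and $d\ge4k$, no learner with $2k-1$ initializations has a finite ratio (Theorem 3).
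\item For total solver work, we prove the ratio $64k^2d$. We also prove the ratio $O(k(d+\log k)\log\Delta)$, where $\Delta$ bounds the cost of a cold start (Theorem 2). A ratio of $\Omega(kd)$ is unavoidable (Theorem 4).
\item We show that deterministic strategies have ratio $\exp(\Omega(\min\{k,\sqrt d\}))$ (Theorem 5), and that non-convex solution sets rule out a finite ratio even for $k=d=1$ (Theorem 6).
\end{itemize}

Two limitations should be stated. Our scale-free upper and lower bounds agree in $d$ but differ by a factor of $k$. Also, like the $k$-server reduction in \cite{bs}, we count the solver's work and not the computation done between tasks. We do not claim that the latter is efficient.

\section{Related Work}

Learning one fixed initialization is studied in online meta-learning \cite{finn,khodak19} and in algorithms with predictions \cite{dinitz,khodak22}. Sakaue and Oki \cite{so} point out the difficulty caused by multiple optima. They learn a single fixed prediction that is close to the solution sets of discrete convex problems. For unique solutions in any metric space, Blum and Srinivas \cite{bs} obtain a deterministic ratio of $O(k^4\ln^2k)$ in total running time and of $O(k^2)$ in solver work. Our results concern the wider class of tasks, and do not improve their bounds for unique solutions.

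A competitive server algorithm also yields a competitive list of initializations. Hence $k$ initializations suffice for unique solutions \cite{kp}, and one suffices for convex tasks when $k=1$ \cite{sellke,aggt}. Bubeck, Rabani and Sellke \cite{brs} prove that the common generalization of these two server problems is not competitive. Their learner holds $k$ points and pays to move them, whereas choosing a new initialization costs our learner nothing. They also study additive regret against $k$ fixed points, and show that it requires randomness and intractable computation.

Our algorithm is a form of following the perturbed leader \cite{kv}. Linear perturbations were used for non-convex losses in \cite{agh,sn}, with regret bounds that depend on the horizon and the diameter. Our perturbation and potential are those of Sellke's functional Steiner point \cite{sellke}, applied to $k$-tuples. His algorithm averages the perturbed minimizers, which relies on a convex loss. The minimum over $k$ points is not convex, so we sample instead, and we need a different stability argument. That argument uses a contact set, as in the classical Alexandrov--Bakelman--Pucci estimate.

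Our other proofs also borrow ideas. The scale-dependent bound applies expert tracking \cite{hw} at each scale. Theorem 4 adapts the coordinate-by-coordinate adversary of \cite{fl}, and Theorem 5 adapts Matou\v{s}ek's lower bound for weak $\epsilon$-nets \cite{matousek}. Sums of orthogonal corrections at many scales, used in Theorems 3 and 6, are familiar from random matching \cite{akt}.

\section{Learning Warm Starts for Tasks with Many Solutions}

\subsection{Problem Formulation}

Fix a norm $\|\cdot\|$ on $\R^d$. Task $t\in\{1,\dots,T\}$ is described by a function $c_t$, where $c_t(x)$ is the cost of adapting from the initialization $x$. The following holds unless we say otherwise.
\begin{assumption}
Each $c_t:\R^d\to[0,\infty)$ is convex and $1$-Lipschitz.
\end{assumption}
The main example is $c_t=\dist(\cdot,K_t)$ for a nonempty closed convex solution set $K_t$. All our lower bounds use distance functions.

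The sequence of tasks is arbitrary and fixed in advance. The learner commits to its initializations before task $t$ arrives, and it learns $c_t$ afterwards. For a unique solution, this is the same as learning the solution.

For a tuple $X=(x_1,\dots,x_k)$, write $\|X\|=\sum_j\|x_j\|$ and $c_t(X)=\min_jc_t(x_j)$. The benchmark is
\begin{equation}
L_k=\min_{Y_1,\dots,Y_T}\sum_{t=1}^T\big(c_t(Y_t)+\|Y_t-Y_{t-1}\|\big),
\end{equation}
where the $Y_t$ are $k$-tuples and $Y_0=0$. We measure the learner in two ways.

\textbf{List loss:} The learner chooses a list $C_t$ of $m$ points and loses $c_t(C_t)=\min_{x\in C_t}c_t(x)$. It is $\rho$-competitive if $\E\sum_tc_t(C_t)\le\rho L_k$ for every sequence.

\textbf{Solver work:} A \emph{run} $(x,r)$, with $r\ge0$, costs $1+r$ and succeeds exactly when $c_t(x)\le r$. A \emph{scheduler} executes runs until one succeeds, at total cost $W_t$. It is $\rho$-competitive if $\E\sum_tW_t\le\rho(T+L_k)$ for every sequence. This is the online ball search problem of \cite{bs}, extended to solution sets. The unit charge corresponds to their minimum distance of one.

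Our lower bounds on work use only the following property, which also holds if runs may be paused and resumed.
\begin{itemize}
\item[(P)] For each budget $b$ there are pairs $(x_i,r_i)$, chosen before task $t$, with $\sum_i(1+r_i)\le b$, such that $W_t\le b$ only if $c_t(x_i)\le r_i$ for some $i$.
\end{itemize}

\subsection{Two Perturbed Leaders}

Define the work function by $w_0(X)=\|X\|$ and
\begin{equation}\label{work}
w_t(X)=\min_Y\{w_{t-1}(Y)+c_t(Y)+\|X-Y\|\}.
\end{equation}
It is the least cost of serving the first $t$ tasks and ending at $X$. Each $w_t$ is $1$-Lipschitz and satisfies $w_t(X)\ge\|X\|$, and $\min_Xw_T(X)=L_k$.

Let $U$ be the open unit ball of the dual norm. For $\Theta=(\theta_1,\dots,\theta_k)\in U^k$, put $\ip{\Theta}{X}=\sum_j\ip{\theta_j}{x_j}$ and
\begin{equation}\label{leader}
X_t(\Theta)\in\arg\min_X\{w_{t-1}(X)-\ip{\Theta}{X}\}.
\end{equation}
The objective is continuous and coercive, so a minimizer exists. We take the lexicographically first one, which is a measurable choice.

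\begin{algorithm}[t]
\footnotesize
\caption{Two perturbed leaders}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Draw $\Theta,\Theta'$ independently and uniformly from $U^k$;
\State Let $C_t$ consist of the $2k$ points of $X_t(\Theta)$ and $X_t(\Theta')$;
\For{$i=0,1,2,\dots$, until a run succeeds}
\State Execute the run $(x,2^i-1)$ for each $x\in C_t$;
\EndFor
\State Observe $c_t$ and update the work function by \eqref{work};
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm 1 uses two independent copies of \eqref{leader}. It has no step size, and it needs neither $T$ nor a bound on the diameter.

\section{Performance Analysis}

There are two things to establish: (1) that the list $C_t$ contains a good initialization, and (2) that the solver can exploit it without knowing which one it is.

\subsection{Loss of the List}

The perturbed optimum in \eqref{leader} increases with $t$, and its expected total increase is at most $L_k$. We would like to charge the learner's loss to this increase. The obstacle is that the leader may serve a task badly while a nearly optimal tuple serves it well. The following lemma shows that such near-ties are rare.

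\begin{lem}
Let $w:\R^d\to\R$ be continuous with $w(x)\ge\|x\|$, and let $c$ satisfy Assumption 1. For $\theta\in U$ and $\lambda\in[0,1]$, define
\[
v_\lambda(\theta)=\min_x\{w(x)+\lambda c(x)-\ip{\theta}{x}\},
\]
and let $x(\theta)$ be a measurable minimizer for $\lambda=0$. If $\theta$ is uniform on $U$, then for all $\lambda\in(0,1)$ and $r\ge0$,
\[
\Pr\big[c(x(\theta))>r,\ v_1(\theta)-v_0(\theta)\le\lambda r\big]\le\lambda d.
\]
\end{lem}

The right-hand side involves no length scale. Moreover, $w$ need not be convex. We can therefore apply the lemma to one point of a tuple, after minimizing over the other points.

\begin{theorem}
Under Assumption 1, for every norm and every $k$, the lists of Algorithm 1 satisfy
\[
\E\sum_{t=1}^Tc_t(C_t)\le8kd\,L_k.
\]
\end{theorem}

The proof shows why two samples are used. Lemma 1 bounds the loss that one sample exceeds with probability $a$, but it loses a factor of $1/a$. Taking the better of two samples gives that loss the weight $2a$, which cancels the factor.

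\subsection{Work of the Solver}

\begin{theorem}
(a) Under Assumption 1, Algorithm 1 satisfies
\[
\E\sum_tW_t\le8kT+64k^2d\,L_k.
\]
There is also one scheduler that is $O(k^2d\log^2(2k))$-competitive for all $k$ simultaneously.

(b) Suppose the $c_t$ are nonnegative and $1$-Lipschitz, but not necessarily convex, and that $c_t(0)\le\Delta$ for a known $\Delta\ge2$. Then there is a randomized scheduler with ratio $O(k(d+\log k)\log\Delta)$.
\end{theorem}

Part (b) treats each length scale separately and charges the benchmark once per scale. Part (a) uses convexity to avoid this repeated charge.

\section{Limits of Learning Warm Starts}

\subsection{The Number of Initializations}

\begin{theorem}
Let $k\ge2$ and $d\ge4k$, with any norm. There are distributions $\mathcal D_1,\mathcal D_2,\dots$ over finite sequences of compact convex solution sets such that $\E L_k$ is bounded uniformly in $n$, while the least expected loss under $\mathcal D_n$ of any learner with lists of size $2k-1$ tends to infinity.
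\end{theorem}

Thus $2k-1$ initializations allow no finite ratio, even with randomization and an additive constant. Together with Theorem 1, this gives a characterization: \emph{for $k\ge2$, lists of size $m$ are competitive in every dimension if and only if $m\ge2k$.}

\subsection{Dimension, Randomization and Convexity}

\begin{theorem}
In $\ell_\infty^d$, every randomized scheduler has ratio at least $kd/96$, already for $c_t(0)\le kd$. Every randomized learner with lists of size $m$ has ratio at least $kd/(96m)$.
\end{theorem}

For each fixed $k$, the optimal ratio over $d$-dimensional norms is therefore $\Theta(d)$, both for work and for lists of size $2k$. When $\Delta$ is polynomial in $kd$ and at least $kd$, the optimal ratio for work is $kd$ up to logarithmic factors.

\begin{theorem}
If $n=\min\{k,\sqrt d\}$ exceeds an absolute constant, then every deterministic scheduler in $\ell_2^d$ has ratio at least $e^{n/200}$.
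\end{theorem}

This is in contrast to unique solutions, where polynomial ratios are achieved deterministically \cite{bs}.

\begin{theorem}
Let $k=d=1$ and allow arbitrary nonempty closed solution sets. On sequences of $2^n-1$ tasks with $c_t(0)\le2^n$, every randomized scheduler has ratio at least $\sqrt n/24$.
\end{theorem}

So some dependence on $\Delta$ is necessary in Theorem 2(b).

\section{Conclusion}

A learner can track $k$ drifting initializations when tasks have convex sets of solutions, although the corresponding server problem is not competitive. For $k\ge2$ and large enough dimension, it needs exactly $2k$ initializations. The optimal ratio is linear in the dimension, and polynomial ratios for solver work require randomization. It remains open where the scale-free ratio for work lies between $kd$ and $k^2d$, and whether similar guarantees can be obtained efficiently.

\begin{thebibliography}{99}
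\footnotesize
\bibitem{dinitz} M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii, ``Faster matchings via learned duals,'' in \emph{NeurIPS}, 2021.
\bibitem{davies} S. Davies, B. Moseley, S. Vassilvitskii, and Y. Wang, ``Predictive flows for faster Ford--Fulkerson,'' in \emph{ICML}, 2023.
\bibitem{bs} A. Blum and V. Srinivas, ``Competitive strategies to use `warm start' algorithms with predictions,'' in \emph{SODA}, 2025, arXiv:2405.03661.
\bibitem{brs} S. Bubeck, Y. Rabani, and M. Sellke, ``Online multiserver convex chasing and optimization,'' in \emph{SODA}, 2021.
\bibitem{finn} C. Finn, A. Rajeswaran, S. Kakade, and S. Levine, ``Online meta-learning,'' in \emph{ICML}, 2019.
\bibitem{khodak19} M. Khodak, M.-F. Balcan, and A. Talwalkar, ``Provable guarantees for gradient-based meta-learning,'' in \emph{ICML}, 2019.
\bibitem{khodak22} M. Khodak, M.-F. Balcan, A. Talwalkar, and S. Vassilvitskii, ``Learning predictions for algorithms with predictions,'' in \emph{NeurIPS}, 2022.
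\bibitem{so} S. Sakaue and T. Oki, ``Rethinking warm-starts with predictions: Learning predictions close to sets of optimal solutions for faster L-/L$^\natural$-convex function minimization,'' in \emph{ICML}, 2023.
\bibitem{kp} E. Koutsoupias and C. H. Papadimitriou, ``On the $k$-server conjecture,'' \emph{J. ACM}, vol. 42, 1995.
\bibitem{sellke} M. Sellke, ``Chasing convex bodies optimally,'' in \emph{SODA}, 2020.
\bibitem{aggt} C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, ``Chasing convex bodies with linear competitive ratio,'' in \emph{SODA}, 2020.
\bibitem{kv} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol. 71, 2005.
\bibitem{agh} N. Agarwal, A. Gonen, and E. Hazan, ``Learning in non-convex games with an optimization oracle,'' in \emph{COLT}, 2019.
\bibitem{sn} A. S. Suggala and P. Netrapalli, ``Online non-convex learning: Following the perturbed leader is optimal,'' in \emph{ALT}, 2020.
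\bibitem{hw} M. Herbster and M. K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol. 32, 1998.
\bibitem{fl} J. Friedman and N. Linial, ``On convex body chasing,'' \emph{Discrete Comput. Geom.}, vol. 9, 1993.
\bibitem{matousek} J. Matou\v{s}ek, ``A lower bound for weak $\epsilon$-nets in high dimension,'' \emph{Discrete Comput. Geom.}, vol. 28, 2002.
\bibitem{akt} M. Ajtai, J. Koml\'os, and G. Tusn\'ady, ``On optimal matchings,'' \emph{Combinatorica}, vol. 4, 1984.
\bibitem{figalli} A. Figalli, \emph{The Monge--Amp\`ere Equation and Its Applications}. European Mathematical Society, 2017.
\end{thebibliography}

\appendices

\section{Proof of Lemma 1}

Write $|\cdot|$ for Lebesgue measure, and let $\partial u(E)=\bigcup_{x\in E}\partial u(x)$. We use the superadditivity of the Monge--Amp\`ere measure \cite[Ch.~2]{figalli}. If $u,g:\R^d\to\R$ are convex and $E$ is Borel, then the sets below are measurable and
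\begin{equation}\label{ma}
|\partial(u+g)(E)|\ge|\partial u(E)|+|\partial g(E)|.
\end{equation}
For smooth functions, this is the inequality $\det(A+A')\ge\det A+\det A'$ for the two Hessians, integrated over $E$.

Define
\begin{align*}
B&=\{\theta\in U:c(x(\theta))>r\},\\
G&=\{\theta\in U:v_\lambda(\theta)-v_0(\theta)>\lambda r\}.
\end{align*}
Since $v_\lambda(\theta)\le v_0(\theta)+\lambda c(x(\theta))$, we have $G\subseteq B$. Since $v_1\ge v_\lambda$, the event in the lemma is contained in $B\setminus G$. It is thus enough to prove that $|B|-|G|\le\lambda d|U|$.

Let $U'=(1-\lambda)U$ and
\[
u(x)=\sup_{\theta\in U'}\{v_0(\theta)+\ip{\theta}{x}\}.
\]
Then $u\le w$, and $u$ is convex and $(1-\lambda)$-Lipschitz. Consider the Borel set
\[
E=\{x:u(x)=w(x),\ c(x)>r\}.
\]
If $\theta\in B\cap U'$, the affine function $v_0(\theta)+\ip{\theta}{\cdot}$ lies below $u$ and equals $w$ at $x(\theta)$. Hence $x(\theta)\in E$ and $\theta\in\partial u(x(\theta))$. This gives
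\begin{equation}\label{inc}
B\cap U'\subseteq\partial u(E).
\end{equation}

Now let $x\in E$ and $\eta\in\partial(u+\lambda c)(x)$. The function $u+\lambda c$ is $1$-Lipschitz, so $\eta$ lies in the closure of $U$. If $\eta\in U$, then for every $y$,
\begin{align*}
w(y)+\lambda c(y)-\ip{\eta}{y}
&\ge u(y)+\lambda c(y)-\ip{\eta}{y}\\
&\ge w(x)+\lambda c(x)-\ip{\eta}{x}\\
&\ge v_0(\eta)+\lambda c(x).
\end{align*}
As $c(x)>r$, it follows that $\eta\in G$. The boundary of $U$ has measure zero, so $|\partial(u+\lambda c)(E)|\le|G|$.

By \eqref{ma} and \eqref{inc}, $|B\cap U'|\le|G|$. Finally,
\[
|B|-|G|\le|U\setminus U'|=(1-(1-\lambda)^d)|U|\le\lambda d|U|.
\]
This proves the lemma.

\section{Proof of Theorem 1}

\textit{The potential.} Let $V_t(\Theta)=\min_X\{w_t(X)-\ip{\Theta}{X}\}$. Then $V_0=0$. Evaluating at a minimizer of $w_T$ and using $\E\Theta=0$ gives $\E V_T\le L_k$.

For $\Theta\in U^k$, the function $X\mapsto\|X-Y\|-\ip{\Theta}{X}$ is minimized at $X=Y$. By \eqref{work}, the increment $h=V_t-V_{t-1}$ therefore equals $\min_jh_j$, where
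\[
h_j=\min_Y\{w_{t-1}(Y)+c_t(y_j)-\ip{\Theta}{Y}\}-V_{t-1}\ge0.
\]

\textit{One sample.} Fix $t$. Write $X_t(\Theta)=(x_1,\dots,x_k)$ and $D=\min_jc_t(x_j)$. Fix $j$, condition on $(\theta_i)_{i\ne j}$, and set
\[
w(x)=\min_{Y:\,y_j=x}\Big\{w_{t-1}(Y)-\sum_{i\ne j}\ip{\theta_i}{y_i}\Big\}.
\]
This function is $1$-Lipschitz and at least $\|x\|$. The point $x_j$ minimizes $w-\ip{\theta_j}{\cdot}$, and $h_j$ is the quantity $v_1-v_0$ of Lemma 1 with $c=c_t$. Thus
\[
\Pr[c_t(x_j)>r,\ h_j\le\lambda r]\le\lambda d.
\]
If $D>r$ and $h\le\lambda r$, this event occurs for some $j$. Hence, for all $\lambda\in(0,1)$ and $r\ge0$,
\begin{equation}\label{tail}
\Pr[D>r]\le\Pr[h>\lambda r]+kd\lambda.
\end{equation}

\textit{Two samples.} For a random variable $Z\ge0$ and $a\in(0,1)$, let $q_Z(a)$ be the length of the interval $\{r\ge0:\Pr[Z>r]>a\}$. By Fubini's theorem, $\E Z=\int_0^1q_Z(a)\,da$.

Take $\lambda=a/(2kd)$ in \eqref{tail}. Then $\Pr[D>r]>a$ implies $\Pr[h>\lambda r]>a/2$, so
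\[
a\,q_D(a)\le2kd\,q_h(a/2).
\]
The loss $c_t(C_t)$ is the minimum of two independent copies of $D$. Therefore
\begin{align*}
\E c_t(C_t)&=\int_0^\infty\Pr[D>r]^2\,dr=\int_0^12a\,q_D(a)\,da\\
&\le4kd\int_0^1q_h(a/2)\,da\le8kd\,\E[V_t-V_{t-1}].
\end{align*}
Summing over $t$ proves the theorem.

\section{Proof of Theorem 2}

\textit{Part (a).} Pass $i$ of Algorithm 1 costs at most $2k2^i$. The last pass has $2^i<2(1+c_t(C_t))$. So $W_t\le8k(1+c_t(C_t))$, and Theorem 1 gives the first claim.

For the second claim, form the schedule of Algorithm 1 for each $k=2^{\ell-1}$, $\ell\ge1$. Give a run of schedule $\ell$ the key $\ell^2A$, where $A$ is the cumulative cost of that schedule up to and including the run. Execute all runs in order of their keys. The runs with key at most $z$ cost at most $\sum_\ell z/\ell^2\le2z$ in total. The merged schedule thus costs at most $2\ell^2$ times as much as schedule $\ell$. Since $L_k$ is nonincreasing in $k$, rounding $k$ up to a power of two proves the claim.

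\textit{Part (b): one scale.} Fix a scale $r\in\{1,2,4,\dots\}$ with $r\le\Delta$. Let $N$ be a maximal $r$-separated set containing $0$. Every point is within $r$ of $N$. By volume, a ball of radius $3r$ contains at most $7^d$ points of $N$.

A \emph{step} on $N^k$ picks $j$ uniformly and replaces $x_j$ by a uniform point of $N$ within distance $3r$ of it. Let $Q$ be the Markov kernel that takes $i\ge0$ steps with probability $\frac34 4^{-i}$.

Maintain a distribution $\mu$ on $N^k$, initially concentrated at $0$. The \emph{proposal} for task $t$ is $\mu Q$. A tuple $X$ \emph{fails} if $c_t(X)>3r$, and the task is \emph{$r$-bad} if the proposal fails with probability more than $1/2$. After an $r$-bad task, multiply the mass that $\mu Q$ gives to failing tuples by $1/4$, and normalize to obtain the new $\mu$. The normalizer is at most $5/8$. After other tasks, leave $\mu$ unchanged. These updates do not depend on the learner's random choices.

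View an optimal benchmark as $k$ polygonal paths, with total length $M$ and service cost $L_k-M$. Give each path a shadow in $N$, starting at $0$. Each time the path has travelled another distance $r$, move the shadow to a point of $N$ within $r$ of the path's position. Each such move has length at most $3r$, and there are at most $M/r$ moves in total.

The shadows stay within $2r$ of the paths. So the tuple of shadows fails only when the benchmark pays more than $r$, which happens at most $(L_k-M)/r$ times. If there are $n_r$ bad tasks, the mass of the shadow tuple after the last of them is at least
\[
(8/5)^{n_r}(3/4)^{n_r}(4k7^d)^{-M/r}4^{-(L_k-M)/r}.
\]
This mass is at most one, so
\begin{equation}\label{bad}
r\,n_r\le L_k\ln(4k7^d)/\ln(6/5).
\end{equation}

\textit{Part (b): the schedule.} Go through the scales in increasing order. At scale $r$, draw two tuples from the proposal and run their points with radius $3r$, at cost at most $8kr$. End with the run $(0,\Delta)$, which costs no more than a further scale would.

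Let $r_t$ be the largest scale at which task $t$ is bad, or $1/2$ if there is none. Scale $2^ir_t$, for $i\ge1$, is reached with probability at most $4^{1-i}$. Hence $\E W_t\le48kr_t$. Since $\sum_tr_t\le T/2+\sum_rr\,n_r$ and there are $O(\log\Delta)$ scales, \eqref{bad} proves the claim.

\section{Proof of Theorem 3}

All norms on $\R^d$ are equivalent, so we use the Euclidean norm. Divide the first $4k$ coordinates into $k$ blocks. For $s\in[0,1]$, let $\gamma_j(s)$ equal $(1,s,s^2,s^3)$ in block $j$ and zero elsewhere. Each curve $\gamma_j$ is $4$-Lipschitz.

Let $P$ be the convex hull of the $k$ curves. All solution sets will lie in $P$. Projecting onto $P$ does not increase the distance to any of them, so we may assume that the learner's points lie in $P$.

For $i\ne j$ and closed sets $A,B\subseteq[0,1]$, let
\[
K_{ij}(A,B)=\conv(\gamma_i(A)\cup\gamma_j(B)).
\]
We use two kinds of solution sets.
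\begin{itemize}
\item \emph{Free sets} are the sets $\conv\gamma_i([0,1])$ and the sets $K_{ij}([0,\alpha]\cup[\beta,1],[\alpha,\beta])$ with rational $0<\alpha<\beta<1$. Enumerate them as $F_1,F_2,\dots$.
\item \emph{Gap sets} are the sets $G_{ij}(u,r)=K_{ij}(A,B)$ with $A=\{s\in[0,1]:s\le u-r\}$ and $B=\{s\in[0,1]:s\ge u+r\}$, where $u\in\R$ and $0<r\le1/2$. They are nonempty.
\end{itemize}
The tuple $Y(s)=(\gamma_1(s),\dots,\gamma_k(s))$ meets every free set. It meets $G_{ij}(u,r)$ unless $|s-u|<r$. In that case one of $u\pm r$ lies in $[0,1]$, so the tuple is within $8r$ of the set.

\subsection{Every Short List Has a Weak Point}

\begin{lem}
Let $C$ be a list of $2k-1$ points of $P$. Either some free set is disjoint from $C$, or there are $i\ne j$, $s_0\in[0,1]$ and $\kappa>0$ such that $\dist(C,G_{ij}(u,r))\ge\kappa r$ whenever $0<r\le1/2$ and $|u-s_0|\le r/2$.
\end{lem}

\begin{proof}
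Assign each $z\in C$ to one block in which its first coordinate is positive. That block lists the moments, up to order three, of a nonzero measure $\nu_z$ on $[0,1]$. Two-point Gaussian quadrature has positive weights and is exact for cubics. So we may take the support of $\nu_z$ to be exactly $\{a_z,b_z\}$, with $0\le a_z\le b_z\le1$.

Let $K$ be one of our solution sets, and let $S$ be its set of parameters in the block of $z$. A polynomial $p$ of degree at most three defines a linear functional on this block. If $p\le0$ on $S$, the functional is nonpositive on $K$. Hence
\begin{equation}\label{cert}
\dist(z,K)\ge\frac{1}{\|p\|_2}\int p\,d\nu_z,
\end{equation}
where $\|p\|_2$ is the norm of the coefficient vector. It follows that there is $\kappa_z>0$, depending only on $z$, with these properties.
\begin{enumerate}
\item If $S=\emptyset$, then $\dist(z,K)\ge\kappa_z$. Take $p=1$.
\item If $S\subseteq(-\infty,v]$ with $-1\le v<b_z$, then $\dist(z,K)\ge\kappa_z(b_z-v)$. Take $p=(s-v)(s-a_z)^2$, or $p=s-v$ if $a_z=b_z$.
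\item Symmetrically, if $S\subseteq[v,\infty)$ with $a_z<v\le2$, then $\dist(z,K)\ge\kappa_z(v-a_z)$.
\end{enumerate}

If some block $i$ has no assigned point, then $\conv\gamma_i([0,1])$ is disjoint from $C$. Otherwise, some block $i$ has exactly one point $z$. Some other block $j$ has at most two, since $1+3(k-1)>2k-1$. By property 1, the points assigned to the remaining blocks stay a fixed distance from all sets built on blocks $i$ and $j$. There are three cases.

If $a_y\le b_z$ for every $y$ assigned to block $j$, use $G_{ij}$ and $s_0=b_z$. For $|u-s_0|\le r/2$ we have $b_z-(u-r)\ge r/2$ and $(u+r)-a_y\ge r/2$. Properties 2 and 3 give the conclusion.

If $b_y\ge a_z$ for every such $y$, the same argument applies to $G_{ji}$ with $s_0=a_z$.

Otherwise, the two points $y,y'$ of block $j$ satisfy $b_y<a_z$ and $b_z<a_{y'}$. Choose rationals $\alpha\in(b_y,a_z)$ and $\beta\in(b_z,a_{y'})$, and let $p=(s-\alpha)(\beta-s)$. Apply \eqref{cert} to $z$ with $p$, and to $y$ and $y'$ with $-p$. This shows that the free set $K_{ij}([0,\alpha]\cup[\beta,1],[\alpha,\beta])$ is disjoint from $C$.
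\end{proof}

\subsection{The Learner's Loss}

For each level $\ell\ge1$, put
\[
\epsilon_\ell=\ell^{-1/5},\qquad\delta_\ell=2^{-\ell^2},\qquad r_\ell=\epsilon_\ell^4\delta_\ell.
\]
Under $\mathcal D_n$, tasks arrive at times $\tau\in[0,1]$ according to independent Poisson processes. Each of $F_1,\dots,F_n$ arrives at rate $n$. For each $\ell\le n$, points $(\tau,u)\in[0,1]\times[-1,2]$ arrive with intensity $\epsilon_\ell^5/r_\ell^2$. Each such point yields the task $G_{ij}(u,r_\ell)$, with a uniformly random ordered pair $i\ne j$.

Let $\Lambda_n$ be the resulting intensity measure on solution sets, and define
\[
\Gamma_n(C)=\int\dist(C,K)\,d\Lambda_n(K).
\]
Given their number, the tasks are independent, with law proportional to $\Lambda_n$. Every learner therefore has expected loss at least $\min_C\Gamma_n(C)$.

Fix $C$. In the first case of Lemma 2, the free sets force $\Gamma_n(C)\to\infty$. In the second case,
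\[
\Gamma_n(C)\ge\sum_{\ell\le n}\frac{\epsilon_\ell^5}{r_\ell^2}\cdot r_\ell\cdot\frac{\kappa r_\ell}{k^2}=\frac{\kappa}{k^2}\sum_{\ell\le n}\frac1\ell\to\infty.
\]
For each $M$, the sets $\{C\in P^{2k-1}:\Gamma_n(C)\le M\}$ are compact, decrease with $n$, and have empty intersection. They are thus eventually empty, which means that $\min_C\Gamma_n(C)\to\infty$.

\subsection{The Benchmark's Cost}

We construct paths $\phi_0=0,\phi_1,\dots,\phi_n$ on $[0,1]$, where $\phi_\ell$ depends only on the arrivals of levels up to $\ell$. Call a level-$\ell$ point $(\tau,u)$ \emph{near} a path $\phi$ if $|\phi(\tau)-u|<2r_\ell$.

Split time into slots of length $\delta_\ell$. In each slot, consider two candidates. One is $\phi_{\ell-1}$. The other is $\phi_{\ell-1}$ plus a symmetric tent of height $\epsilon_\ell^3\delta_\ell$ that vanishes at the ends of the slot. Let $\phi_\ell$ be the candidate with fewer near points.

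Condition on $\phi_{\ell-1}$. In one slot, each candidate has at most $4\epsilon_\ell$ near points in expectation. A point can be near both only where the tent is below $4r_\ell$, which is at most a fraction $4\epsilon_\ell$ of the slot. So the expected number of common near points is at most $16\epsilon_\ell^2$.

The numbers $N_0,N_1$ of points near only one candidate count disjoint regions, so they are independent. Hence $\E\min\{N_0,N_1\}\le\E[N_0N_1]\le16\epsilon_\ell^2$. Over all slots, $\phi_\ell$ has at most $32\epsilon_\ell^2/\delta_\ell$ near points in expectation.

The path $\phi_n$ takes values in $[0,1]$, and
\[
|\phi_n-\phi_\ell|\le\sum_{\ell'>\ell}\delta_{\ell'}\le4^{-\ell}\delta_\ell\le r_\ell.
\]
Let the benchmark follow $Y(\phi_n(\tau))$. It pays for a level-$\ell$ task only if that task's point is near $\phi_\ell$, and then it pays at most $8r_\ell$. Its expected service cost is thus at most $256\sigma$, where $\sigma=\sum_{\ell\ge1}\epsilon_\ell^6<\infty$.

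The derivatives of the tents are multiples of distinct Haar functions, so they are orthogonal. Those of level $\ell$ have magnitude $2\epsilon_\ell^3$. Therefore
\[
\int_0^1|\phi_n'|\le\Big(\int_0^1(\phi_n')^2\Big)^{1/2}\le2\sqrt\sigma.
\]
Including the initial move to $Y(0)$, we obtain $\E L_k\le k+8k\sqrt\sigma+256\sigma$ for every $n$. This proves Theorem 3.

\section{Proof of Theorem 4}

There are $k$ epochs. In each, draw $y_j$ uniformly from the cube $[(j-1)d,jd]^d$, independently for $j=1,\dots,k$. For each coordinate $i=1,\dots,d$, draw $\lceil k/2\rceil$ indices $j$ without replacement. Present the corresponding hyperplanes $\{x:x_i=y_{j,i}\}$ one at a time. The number of tasks satisfies $k^2d/2\le T\le k^2d$.

The benchmark moves to $(y_1,\dots,y_k)$ in each epoch. The first move costs at most $k^2d$, and each later one at most $kd$. So $T+L_k\le3k^2d$. Also, $c_t(0)\le kd$.

Given the past, the offset of the next hyperplane is uniform on a set of length at least $kd/2$. Balls of total radius $b$ therefore meet the hyperplane with probability at most $4b/(kd)$.

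Taking $b=kd/8$ in (P) gives $\E W_t\ge kd/16$. Using $m$ balls of radius $b/m$ gives $\E c_t(C_t)\ge kd/(16m)$. Multiplying by $T$ and dividing by $3k^2d$ proves both bounds.

\section{Proof of Theorem 5}

By working in a subspace and projecting the learner's points onto it, we may assume $d\le k^2$, so that $d=n^2$. Let $b=e^{n/8}/100$ and $T=\lfloor e^{k/100}/3\rfloor$.

Given the earlier tasks, (P) provides at most $b$ points $x_i$, with radii less than $b$. Call $x_i$ \emph{short} if $\|x_i\|\le b\sqrt n$, and \emph{long} otherwise. By the spherical cap bound, a uniform unit vector $v$ has $\ip{v}{x_i}>b$ for a given short point with probability at most $e^{-d/(2n)}=e^{-n/2}$. So some unit vector $v$ has $\ip{v}{x_i}\le b$ for all short points.

Let $K_t$ be the set of $y$ such that $\ip{v}{y}\ge2b$ and
\[
\ip{x_i/\|x_i\|}{y}\le b(\sqrt n-1)\quad\text{for all long }x_i.
\]
This convex set is at distance at least $b$ from every $x_i$, so $W_t>b$. For $n\ge4$, its measure under $\mathcal N(0,b^2I)$ is at least
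\[
0.02-be^{-(\sqrt n-1)^2/2}\ge0.02-be^{-n/8}=0.01.
\]

The scheduler is deterministic, so this defines a fixed sequence $K_1,\dots,K_T$. Draw $y_1,\dots,y_k$ independently from $\mathcal N(0,b^2I)$. With probability at least $1-Te^{-k/100}\ge2/3$, every $K_t$ contains one of them. By Markov's inequality, $\sum_j\|y_j\|\le2k^2b$ with probability at least $1/2$.

Both events can occur together, so $L_k\le2k^2b$. The ratio is at least
\[
\frac{Tb}{T+2k^2b}\ge\frac12\min\Big\{b,\frac{T}{2k^2}\Big\}.
\]
Since $k\ge n$, this exceeds $e^{n/200}$ for large $n$.

\section{Proof of Theorem 6}

For $1\le t<2^n$, let $s_t$ be the largest power of two dividing $t$. Let $K_t=s_t(\mathbb Z+\zeta_t)$, where the $\zeta_t$ are independent and uniform on $[0,1)$.

Intervals of total radius $s_t/4$ meet $K_t$ with probability at most $1/2$. By (P), $\E W_t\ge s_t/8$. The expected total work is thus at least $n2^{n-1}/8$.

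Construct a path $\phi$ on $[0,2^n]$, starting from the zero path and processing the times $t$ in decreasing order of $s_t$. At time $t$, add a symmetric tent supported on $[t-s_t,t+s_t]$, with signed height of magnitude at most $s_t/2$, so that $\phi(t)\in K_t$. This tent vanishes at $0$ and at all times processed earlier.

The derivatives of the tents are orthogonal and have magnitude at most $1/2$. So $\int(\phi')^2\le n2^n/4$, and the Cauchy--Schwarz inequality gives $L_1\le2^{n-1}\sqrt n$. Hence $T+L_1\le3\cdot2^{n-1}\sqrt n$, and the ratio is at least $\sqrt n/24$.

\end{document}
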